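# Minimax Fixed-Design Linear Regression Is Intractable

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-design online linear regression, a learner is shown $T$ covariates in $\mathbb R^d$ and then predicts bounded labels one at a time under square loss. When the covariates satisfy a compatibility condition, the exact minimax strategy is known and is about as cheap as least squares. We determine the complexity of the game without that condition. Approximating the minimax regret to within $T^{1-\epsilon}$ is PSPACE-complete, and approximating it to within a factor $1+c$ is NP-hard for an absolute constant $c>0$. Prediction itself is also hard. Under the Gap Exponential Time Hypothesis, every learner that guarantees $1+c$ times the minimax regret needs time exponential in $d$, even for sparse covariates with entries from a fixed finite set. The comparator class is all of $\mathbb R^d$ and the predictions are unrestricted. The proof shows that an adversary playing against ordinary least squares can be made to carry out an arbitrary game against nature.

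**Keywords:** linear regression, online learning, minimax regret, computational complexity

## 1. Introduction

A minimax strategy has the best regret guarantee that its game allows. It can be found by backward induction in exponential time, and for a few square loss games the induction collapses to a closed form. We ask whether an efficient solution exists for linear regression with covariates known in advance (Figure 1).

> **Given:** a matrix $X\in\mathbb R^{T\times d}$ with rows $x_1^\top,\dots,x_T^\top$.
>
> For $t=1,\dots,T$:
> - the learner chooses $\hat y_t\in\mathbb R$;
> - the adversary chooses $y_t\in[-1,1]$;
> - the learner pays $(\hat y_t-y_t)^2$.
>
> *Figure 1: The fixed-design game.*

The regret and the minimax regret are

$$
\mathcal R_T:=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{w\in\mathbb R^d}\|y-Xw\|^2,
\qquad
V(X):=\min_{\hat y_1}\max_{y_1}\cdots\min_{\hat y_T}\max_{y_T}\mathcal R_T .
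$$

A label range $[-B,B]$ only multiplies $V(X)$ by $B^2$. Uniformly random signs and the prediction $0$ show that $\operatorname{rank}X\le V(X)\le T$.

Bartlett, Koolen, Malek, Takimoto and Warmuth (2015) solved this game for some designs. Let $P_T=(X^\top X)^\dagger$ and $P_{t-1}=P_t+P_tx_tx_t^\top P_t$. If

$$
\sum_{q<t}|x_q^\top P_tx_t|\le1\quad\text{for all }t, \tag{1}
$$

then $V(X)=\sum_tx_t^\top P_tx_t$ and the minimax prediction is $x_t^\top P_t\sum_{q<t}y_qx_q$. They noted that the only designs they knew to satisfy (1) were approximately orthonormal. The condition serves only to prevent predictions from being clipped to $[-1,1]$, so one might expect a modest correction to handle every design. We show that, under standard assumptions, no efficient algorithm does so, even approximately.

**Outline and our contribution.** We prove the following for every $\epsilon\in(0,1)$ and an absolute constant $c>0$ (Theorems 8 and 10).

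- Approximating $V(X)$ to within $T^{1-\epsilon}$ is PSPACE-complete. Approximating it to within a factor $1+c$ is NP-hard.
- Computing the minimax prediction is PSPACE-hard at accuracy $T^{-\epsilon}$ and NP-hard at accuracy $c$.
- Unless $\mathrm{NP}=\mathrm{PSPACE}$, no deterministic polynomial-time learner guarantees regret $V(X)+T^{1-\epsilon}$.
- Under Gap-ETH, no learner running in time $O(2^{cT})$ guarantees regret $(1+c)V(X)$, even when $T=O(d)$. Brute-force backward induction is then optimal up to the constant in the exponent.

The offline problem is a linear system, so the hardness has to come from the interaction. In Section 2 we let the comparator's predictions include known offsets. Labels near the end of their range then carry almost no variance, and the adversary can use them to fix a regression coefficient at almost no gain or cost. From this we build existential choices, random choices and clauses.

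Section 3 removes the offsets, which is the main difficulty. The original game is symmetric under $y\mapsto-y$, and the adversary tends to prefer the center of the range, where labels are hardest to predict. We prove that some design reverses this preference, and we use copies of it to drive an intercept coefficient to $\pm1$. Section 4 assembles the reduction. Section 5 shows that a nearly optimal learner can be used to estimate $V(X)$.

### 1.1. Related work

Logarithmic regret bounds for online linear regression are due to Foster (1991), Vovk (2001) and Azoury and Warmuth (2001). Exact and efficient minimax strategies for square loss games were found by Takimoto and Warmuth (2000), Koolen et al. (2014) and Bartlett et al. (2015). Malek and Bartlett (2018) extended the last of these to sequentially revealed covariates, under further constraints.

For arbitrary known designs, Gaillard et al. (2019) gave an efficient learner with regret at most $d\ln(1+T/d)+d$, whose leading term is optimal for the worst design; see also Qian et al. (2024). Chen et al. (2026) showed that no sublinear bound of this uniform kind exists for $d\ge2$ when the covariates are not known in advance. Those results concern the worst design, whereas ours concern the optimum for a given design.

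Hardness of optimal online learning is known for combinatorial concept classes (Schaefer, 2000; Manurangsi and Rubinstein, 2017). There are also computational lower bounds for sparse regression with partially observed features (Foster et al., 2016) and for experts accessed through an oracle (Hazan and Koren, 2016). We know of no earlier hardness result for the regret game of unconstrained least squares. Under absolute loss with binary labels, by contrast, the fixed-design minimax prediction is an average of differences of offline optima, so it can be estimated by sampling (see Cesa-Bianchi and Shamir, 2011).

We reduce from stochastic satisfiability, introduced by Papadimitriou (1985) and shown hard to approximate by Condon et al. (1997). Our upper bounds on game values use the gradient descent analysis of Cesa-Bianchi et al. (1996) and Vovk's Aggregating Algorithm.

### 1.2. Backward induction and offsets

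For a continuous function $\ell$ on $[-1,1]^T$, let

$$
\operatorname{val}(\ell):=\min_{\hat y_1}\max_{y_1}\cdots\min_{\hat y_T}\max_{y_T}\ \sum_t(\hat y_t-y_t)^2-\ell(y).
$$

Call $\ell$ *admissible* if $\|y\|^2-\ell(y)$ is convex. This holds for $\|y-f\|^2$ plus a constant, and it is preserved by taking minima. Define

$$
S(A,A'):=\max_{|\mu|\le1}\Big\{1-\mu^2+\tfrac{1+\mu}2A+\tfrac{1-\mu}2A'\Big\}
=1+\frac{A+A'}2+h\Big(\frac{A-A'}4\Big), \tag{2}
$$

where $h(v)=v^2$ for $|v|\le1$ and $h(v)=2|v|-1$ otherwise. The map $S$ is continuously differentiable and nondecreasing, and $S(A+b,A'+b)=S(A,A')+b$. The next lemma is the one-round calculation of Bartlett et al. (2015), with the clipping retained.

**Lemma 1** *For admissible $\ell$, the value-to-go satisfies $W_T=-\ell$ and*

$$
W_{t-1}(y_{<t})=S(A,A'),\qquad A=W_t(y_{<t},1),\quad A'=W_t(y_{<t},-1).
$$

*The minimax prediction is $(A-A')/4$ clipped to $[-1,1]$. Moreover,*

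$$
\operatorname{val}(\ell)=\max_p\ \mathbb E_p\Big[\sum_t(1-\mu_t^2)-\ell(y)\Big],\qquad \mu_t=\mathbb E_p[y_t\mid y_{<t}], \tag{3}
$$

*where $p$ ranges over distributions on $\{\pm1\}^T$.*

**Proof** Suppose that $W_t+\sum_{q\le t}y_q^2$ is convex, as it is for $t=T$. Then $(\hat y_t-y_t)^2+W_t$ is convex in $y_t$, so its maximum is attained at a sign. With $v=(A-A')/4$, its values at $y_t=\pm1$ are

$$
\hat y_t^2+1+\tfrac12(A+A')\pm2(v-\hat y_t). \tag{4}
$$

The larger of the two is minimized by clipping $v$, and the minimum is $S(A,A')$. By the first expression in (2), the convexity property passes to $W_{t-1}$. Iterating that expression gives (3). ∎

A *game with offsets* is a pair $(X,z)$ with $z\in\mathbb R^T$. In round $t$ the comparator predicts $z_t+x_t^\top w$, and we call this affine function of $w$ the *model* of the round. The value $V(X,z)$ is $\operatorname{val}(\ell)$ for

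$$
\ell(y)=\min_w\|y-z-Xw\|^2=\|Q(y-z)\|^2,
$$

where $Q$ projects onto the orthogonal complement of the columns of $X$. Thus $V(X,0)=V(X)$ and $V(X,-z)=V(X,z)\le T$.

When games with disjoint sets of coefficients are played in succession, their values add. Copies of a game always have their own coefficients. By (2), a single round whose model is a constant $f$ has value $-\psi(f)$, where

$$
\psi(f):=(|f|-1)_+^2. \tag{5}
$$

## 2. Minimax analysis for games with offsets

In this section we encode a formula in a game with offsets. We first show that regression can simulate an adversary who announces the comparator's coefficients at prescribed times. We then use announcements to build the encoding.

### 2.1. Announcing a coefficient

An *announcement game* consists of a pair $(X,z)$ with $n$ coefficients and a schedule. For each $i$, the schedule gives a time before, between or after the rounds at which the adversary publicly chooses $u_i\in[0,1]$. The payoff is $\sum_t(\hat y_t-y_t)^2-L(u)$, where $L(w):=\|y-z-Xw\|^2$.

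**Lemma 2** *Consider an announcement game of value $U$ in which every model maps $[0,1]^n$ into $[-2,2]$ and every column of $X$ has $\ell_1$-norm at most $3$. For an integer $K\ge4$, let $\eta=K^{-3}$ and $m=K^7$. Replace the announcement of each $u_i$ by $m$ rounds with model $1-\eta w_i$ followed by $m$ rounds with model $1-\eta(1-w_i)$. The resulting game with offsets $(X',z')$ satisfies*

$$
U\le V(X',z')\le U+170\,n/K .
$$

**Proof** For the lower bound, the adversary follows an optimal strategy for the announcement game. To announce $u_i$, it plays the labels $1-\eta u_i$ and $1-\eta(1-u_i)$ in the two blocks. The comparator $w=u$ has no loss on these rounds.

For the upper bound, the learner starts each block with $\hat y_1=1$ and updates $\hat y_{t+1}=\hat y_t+\gamma(y_t-\hat y_t)$, where $\gamma=K^{-5}$. For any constant $b$,

$$
(y_t-\hat y_t)^2-(y_t-b)^2\le2(y_t-\hat y_t)(b-\hat y_t)
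=\frac{(\hat y_t-b)^2-(\hat y_{t+1}-b)^2}\gamma+\gamma(y_t-\hat y_t)^2 .
$$

Hence the losses $\hat L$ of the learner and $L_b$ of the constant on the block satisfy $\hat L-L_b\le(1-b)^2/\gamma+\gamma\hat L$.

Write the mean label of the block as $\bar y=1-\eta a$, with $a\ge0$. Since $(1-y_t)^2\le2(1-y_t)$, the choice $b=1$ gives $\hat L\le2L_1\le4m\eta a$. The choice $b=\bar y$ then gives

$$
\hat L-L_{\bar y}\le(a^2+4a)/K .
$$

Let $a_i,a_i'\ge0$ be the values of $a$ in the two blocks of coefficient $i$. Put $u_i=\min\{a_i,1\}$ and $e_i=a_i+a_i'-1$. On these blocks, the learner's loss exceeds that of the two block means by at most

$$
\frac{e_i^2+6e_i+5}K\le\frac{4e_i^2+8}K\le\frac{Ke_i^2}4+\frac8K .
$$

Since $m\eta^2=K$, the loss of a comparator $w$ exceeds that of the block means by $K\Delta_i$, where

$$
\Delta_i=(w_i-a_i)^2+(1-w_i-a_i')^2 .
$$

We have $\Delta_i\ge e_i^2/2$. We also have $\Delta_i\ge(w_i-u_i)^2$: use the second square if both $a_i$ and $w_i$ exceed $1$, and the first square otherwise. Averaging these two bounds, the regret against $w$ on the two blocks is at most $8/K-\frac K2(w_i-u_i)^2$.

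In the original rounds, the learner plays optimally as though $u_i$ had been announced, and loses at most $U+L(u)$. The assumptions give $|\partial_iL(u)|\le18$, so by convexity $L(u)-L(w)\le18\sum_i|w_i-u_i|$. Finally, $18r-Kr^2/2\le162/K$ for all $r$. ∎

Note that $X'$ has full column rank and does not depend on $z$, and that $|z'_t|\le2$.

### 2.2. Encoding a formula

Discrete choices will come from a one-round game whose value is not concave in its offset.

**Lemma 3** *Fix $\rho\in[0,1]$. One round with model $1-\rho+v$, followed by the announcement of $v$, has value $\phi(\rho):=\rho^2(1-\rho/4)^2$. Furthermore,*

$$
\phi(\rho)+\phi(1-\rho)\le\tfrac9{16}-\tfrac16\min\{\rho,1-\rho\},
$$

*with equality at $\rho\in\{0,1\}$.*

**Proof** The smallest comparator loss is $0$ after the label $1$ and $(2-\rho)^2$ after the label $-1$. The formula for $\phi$ follows because $S(0,-b)=(1-b/4)^2$ for $0\le b\le4$.

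The ratio $\phi(\rho)/\rho$ is increasing on $(0,1]$. It equals $49/128$ at $1/2$ and $9/16$ at $1$. So for $\rho\le1/2$, the sum is at most $\frac{49}{128}\rho+\frac9{16}(1-\rho)=\frac9{16}-\frac{23}{128}\rho$. ∎

A *stochastic formula* $\Phi$ is a set of clauses, each with at most three literals on distinct variables, over an ordered list of $n$ variables. Each variable is either *existential* or *random*. The variables are set in order, the random ones by fair coins and the existential ones by a player who sees the earlier values.

Let $\operatorname{unsat}(\Phi)$ be the least expected number of violated clauses that the player can achieve. Let $b_\Phi=\frac9{16}n_\exists+n_{\mathrm r}$, where $n_\exists$ and $n_{\mathrm r}$ count the existential and random variables.

**Lemma 4** *Suppose that each variable of $\Phi$ occurs in at most $D$ clauses, and let $1/\lambda\ge4D$ be an integer. In time polynomial in $n$ and $1/\lambda$, one can construct a rational game $(X,z)$ with $O(n\lambda^{-28})$ rounds, full column rank and $|z_t|\le2$, such that*

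$$
0\le V(X,z)-b_\Phi+\lambda^2\operatorname{unsat}(\Phi)\le D^2\lambda^4n .
$$

**Proof** We build an announcement game with one stage for each variable $i=1,\dots,n$.

- *Existential stage.* Announce $u_i$. Play a round with model $1-u_i+v_i$ and announce $v_i$. Play a round with model $u_i+v_i'$ and announce $v_i'$.
- *Random stage.* Play a round with model $2u_i-1$, and then announce $u_i$.

After the last stage, play one round for each clause $C$, with model $1+\lambda(1-\sigma_C)$. Here $\sigma_C$ is the sum of $u_i$ over the positive literals of $C$ and of $1-u_i$ over its negative literals.

By (5), the clause rounds have value

$$
F_n(u)=-\lambda^2\sum_C(1-\sigma_C)_+^2 .
$$

For Boolean $u$, this is $-\lambda^2$ times the number of violated clauses. It is $\beta$-Lipschitz in each coordinate, where $\beta=2D\lambda^2\le1/6$.

Let $F_i(u_1,\dots,u_i)$ be the value of the part of the game after stage $i$. Its arguments affect the remaining payoff only through $F_n$, so $F_i$ is also $\beta$-Lipschitz in each of them. Below we display only the last argument.

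For an existential stage, Lemma 3 and $\beta\le1/6$ give

$$
F_{i-1}=\max_{u\in[0,1]}\{\phi(u)+\phi(1-u)+F_i(u)\}=\tfrac9{16}+\max\{F_i(0),F_i(1)\}.
$$

For a random stage, Lemma 1 gives $F_{i-1}=S(A,A')$ with

$$
A=\max_{u\in[0,1]}\{F_i(u)-4(1-u)^2\},\qquad A'=\max_{u\in[0,1]}\{F_i(u)-4u^2\}.
$$

Both $A-F_i(1)$ and $A'-F_i(0)$ lie in $[0,\beta^2/16]$. Both $A$ and $A'$ lie between $\min_uF_i(u)$ and $\max_uF_i(u)$, so $|A-A'|\le\beta$. By (2),

$$
0\le F_{i-1}-1-\tfrac12\big(F_i(0)+F_i(1)\big)\le\beta^2/8=D^2\lambda^4/2 .
$$

Induction over the stages shows that $F_0-b_\Phi+\lambda^2\operatorname{unsat}(\Phi)$ lies in $[0,D^2\lambda^4n/2]$. The game has at most $3n$ coefficients and meets the assumptions of Lemma 2. Applying that lemma with $K=1020\lambda^{-4}$ adds at most $\lambda^4n/2$. ∎

## 3. Removing the offsets

We would like to append $z$ to $X$ as a column, with coefficient $\theta$, and make the adversary choose $\theta=\pm1$. For this we need a game in which a nonzero offset helps the adversary, that is, $V(X,z)>V(X,0)$.

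There is reason to doubt that such a game exists. Suppose $h$ in (2) is replaced by the similar function $2\ln\cosh$. For full-rank $X$ and up to an additive constant, the recursion then evaluates to

$$
2\ln\int\prod_te^{-f_t^2/2}\cosh f_t\;dw,\qquad f=z+Xw .
$$

This is even and concave in $z$ (Prékopa, 1973), so it is largest at $z=0$, as in the inequality of Anderson (1955). The game we need must therefore exploit the difference between $h$ and $2\ln\cosh$.

### 3.1. Integrating out a coefficient

The blocks of Lemma 2 maximize over a coefficient. A block of small covariates with no offset integrates over it instead. The next lemma is a discrete relative of the variational formula of Boué and Dupuis (1998).

We use the following guarantee of the Aggregating Algorithm (Vovk, 2001). For labels in $[-1,1]$ and any prior $\pi$ on experts $u$ with cumulative square losses $L_u$, some learner has loss at most $-2\ln\int e^{-L_u/2}\,\pi(du)$.

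**Lemma 5** *Let $\ell(y,u)=\|My+ua+b\|^2$ for $y\in[-1,1]^T$ and $u\in\mathbb R$, where $M$ has operator norm at most $1$. Suppose that $F(u):=\operatorname{val}(\ell(\cdot,u))\le C-cu^2$ for some $C,c>0$. For $K>\|a\|^2$, put $\kappa=\|a\|^2/K$ and $\eta=\sqrt{K/m}$. Let $V_{m,K}$ be the value of the game with $m$ additional initial labels $y'$ and comparator loss*

$$
\min_u\Big\{\sum_{t=1}^m(y'_t-\eta u)^2+\ell(y,u)\Big\}.
$$

*Then*

$$
\liminf_{m\to\infty}V_{m,K}\ge\ln\frac K{2\pi}+2\ln\int e^{F(u)/2}\,du, \tag{6}
$$

*and for every $m$,*

$$
V_{m,K}\le\ln\frac K{2\pi}+2\ln\int e^{(1-\kappa)F(u)/2}\,du+\kappa(T+1). \tag{7}
$$

**Proof** Let $\eta\hat u$ be the mean of $y'$ and let $L_0=\sum_t(y_t'-\eta\hat u)^2$. The loss of $u$ on the block is $L_0+K(u-\hat u)^2$.

*Lower bound.* For sign labels, $L_0=m-\xi^2$, where $\xi=m^{-1/2}\sum_ty'_t=\sqrt K\hat u$. Taking $u=\hat u$ shows that the value-to-go after the block is at least $-m+\xi^2+F(\xi/\sqrt K)$. Comparing derivatives gives $h\ge2\ln\cosh$, and so

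$$
S(A,A')\ge1+2\ln\frac{e^{A/2}+e^{A'/2}}2 .
$$

Applying this $m$ times yields $V_{m,K}\ge2\ln\mathbb E\exp\big(\tfrac12\xi^2+\tfrac12F(\xi/\sqrt K)\big)$, with the expectation over uniform signs. The integrand is nonnegative and continuous. The central limit theorem and the portmanteau theorem give (6).

*Upper bound.* On the block, run the Aggregating Algorithm over the constant experts $\eta u$, with prior density $e^{(1-\kappa)F(u)/2}/Z$. Let $g$ be a standard normal variable. By Jensen's inequality, the learner's loss on the block is at most

$$
L_0+2\ln Z+\ln\frac K{2\pi}-(1-\kappa)\,\mathbb EF(\hat u+g/\sqrt K).
$$

By (3), $F(u)+\|a\|^2u^2$ is a maximum of affine functions, hence convex. Therefore $\mathbb EF(\hat u+g/\sqrt K)\ge F(\hat u)-\kappa$.

After the block, play optimally for the admissible loss $(1-\kappa)\ell(\cdot,\hat u)$. By (3), the learner's further loss is at most

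$$
(1-\kappa)\ell(y,\hat u)+(1-\kappa)F(\hat u)+\kappa T .
$$

Finally, $\ell(y,u)\ge\ell(y,\hat u)-2\|a\|\,|u-\hat u|\sqrt{\ell(y,\hat u)}$. Adding $L_0+K(u-\hat u)^2$ and minimizing over $u$ shows that the comparator loses at least $L_0+(1-\kappa)\ell(y,\hat u)$. Combining the three bounds gives (7). ∎

### 3.2. An offset that helps the adversary

**Theorem 6** *There is a rational game $(X_*,z_*)$, with at least one column and full column rank, for which $\Gamma(\theta):=V(X_*,\theta z_*)$ satisfies*

$$
\Gamma(1)-\Gamma(\theta)\ge12\,(1-|\theta|)\qquad\text{for all }|\theta|\le1 .
$$

The idea is to give the adversary two favorable values $u=\pm1$ of a coefficient, subject to a constraint $|u-\theta|\le r$, where $r\in[0,2]$ is integrated out. For $\theta=1$, one favorable value is always available. For $\theta=0$, both are available on half of the range and neither on the other half. Under pure integration these options would tie. Inserting a single round of square loss makes two values worth less than twice one value, which breaks the tie in favor of $\theta=1$.

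**Proof** Assume for a contradiction that

$$
V(X,z)\le V(X,0)\quad\text{for all real games }(X,z). \tag{8}
$$

*Step 1: two favorable values.* Apply Lemma 2 to the game of Lemma 3 with $\rho=(1+u)/2$, treating $u$ as part of the offset. We obtain $X,z_0,z_1$ such that $V(X,z_0+uz_1)$ is as close as we like to $\phi((1+u)/2)$, uniformly for $|u|\le1$. Define

$$
H(s,u):=V(X,sz_0+uz_1)+V(X,sz_0-uz_1).
$$

This function is continuous, bounded above, and even in each argument. Since $\phi(0)+\phi(1)>2\phi(1/2)$, we may assume that $H(1,1)>H(1,0)$. The smallest maximizer of $H(1,\cdot)$ on $[0,1]$ is then positive, and we multiply $z_1$ by it. Now the maximizers of $H(1,\cdot)$ on $[-1,1]$ are exactly $\pm1$.

*Step 2: an integral inequality.* Fix positive integers $N,J$ and a number $\omega\in(0,1/2)$. For $\theta\in\{0,1\}$, let

$$
G_\theta(s,u):=NH(s,u)-J\big[\psi(u)+\psi(s+\omega(u-\theta))+\psi(s-\omega(u-\theta))\big].
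$$

By additivity and (5), this is the value of a game with a fixed design and offsets linear in $(s,u,\theta)$. Also $G_\theta(s,u)\le C-c(s^2+u^2)$ for some $C,c>0$.

In front of this game, place one round with model $u$ followed by $m$ rounds with model $\sqrt{K/m}\,u$, and make $u$ a regression coefficient. The offsets of the new game are linear in $(s,\theta)$. Call its value $g_\theta(s)$.

For a finite measure $\nu$ on $\mathbb R$, define

$$
\Psi(\nu):=\exp\Big[\tfrac12S\Big(2\ln\!\int e^{-(1-u)^2/2}\nu(du),\ 2\ln\!\int e^{-(1+u)^2/2}\nu(du)\Big)\Big],
$$

with $\Psi(0)=0$. Then $\Psi(b\nu)=b\Psi(\nu)$ for $b\ge0$, and $\Psi(\nu)\le\sqrt e\,\nu(\mathbb R)$. The functional $\Psi$ is continuous under weak convergence. Put $I_\theta(s):=\Psi(e^{G_\theta(s,u)/2}du)$.

After a first label $\pm1$, Lemma 5 applies with $F(u)=G_\theta(s,u)-(1\mp u)^2$. Its quantities $T$ and $\|a\|$ do not depend on $s$, $\theta$ or the label. Combining the two cases through $S$ gives

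$$
\liminf_{m\to\infty}\sqrt{2\pi/K}\,e^{g_\theta(s)/2}\ge I_\theta(s),
\qquad
\sqrt{2\pi/K}\,e^{g_\theta(s)/2}\le E_{\theta,K}(s). \tag{9}
$$

Here $E_{\theta,K}$ is the bound obtained from (7). It does not depend on $m$, and it tends to $I_\theta$ pointwise as $K\to\infty$. Once $\kappa\le1/2$, it is at most $C'e^{-cs^2/4}$, with $C'$ independent of $K$.

In particular, $g_\theta$ meets the growth assumption of Lemma 5. Keeping $m$ and $K$ fixed, apply the lemma a second time, with a new initial block, to make $s$ a regression coefficient. The resulting games for $\theta=0$ and $\theta=1$ have the same design, and the one for $\theta=0$ has no offset. So (8) compares their values. Use (6) for $\theta=1$ and (7) for $\theta=0$, and send the new block's parameter $K$ to infinity. This gives

$$
\int e^{g_1(s)/2}\,ds\le\int e^{g_0(s)/2}\,ds .
$$

By (9) and Fatou's lemma as $m\to\infty$, we get $\int I_1\le\int E_{0,K}$. Dominated convergence as $K\to\infty$ then gives

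$$
\int I_1(s)\,ds\le\int I_0(s)\,ds. \tag{10}
$$

*Step 3: three limits.* Let $\nu_s$ be the measure on $[-1,1]$ with density $e^{NH(s,u)/2}$. As $J\to\infty$, the measure $e^{G_\theta(s,u)/2}du$ decreases to the restriction of $\nu_s$ to $\{u:|s|+\omega|u-\theta|\le1\}$. Inequality (10) passes to the limit by dominated convergence.

Both limiting integrands are even in $s$ and vanish for $|s|>1$. Substitute $s=1-\omega r$ on $[0,1]$. For $r\ge2$ the restriction is vacuous for both values of $\theta$, so that range cancels. What remains is

$$
\int_0^2\Psi\big(\nu_{1-\omega r}|_{[1-r,1]}\big)\,dr\le\int_0^2\Psi\big(\nu_{1-\omega r}|_{[-r,r]}\big)\,dr .
$$

Let $\omega\to0$, which replaces $\nu_{1-\omega r}$ by $\nu_1$. By homogeneity we may then normalize $\nu_1$ to have mass $2$. By Step 1, as $N\to\infty$ the normalized measure converges weakly to the sum of point masses $\delta_{-1}+\delta_1$.

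The left integrand tends to $\Psi(\delta_1)=e^{S(0,-4)/2}=1$ for $0<r<2$. The right integrand tends to $0$ for $r<1$, and to $\Psi(\delta_{-1}+\delta_1)=\sqrt e\,(1+e^{-2})$ for $r>1$. Bounded convergence gives

$$
2\le\sqrt e\,(1+e^{-2})<1.88 .
$$

Hence (8) is false.

*Step 4: normalization.* Take a game with $V(X,z)>V(X,0)$ and delete redundant columns of $X$. By (5), at least one column remains. The value is continuous in $(X,z)$ at full column rank, so we may take $X$ and $z$ rational.

The function $f(\theta)=V(X,\theta z)$ is even and bounded above. By Lemma 1 it is continuously differentiable. Choose $\alpha>0$ with $f(1)-2\alpha>f(0)$, and let $\theta_0$ maximize $f(\theta)-2\alpha\theta$ on $[0,\infty)$. Then $\theta_0>0$ and $f'(\theta_0)=2\alpha$. Choose a rational $\theta_1\ge\theta_0$ with $f'\ge\alpha$ on $[\theta_0,\theta_1]$. It follows that

$$
f(\theta_1)-f(\theta)\ge\alpha(\theta_1-\theta)\qquad\text{for }0\le\theta\le\theta_1 .
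$$

Let $(X_*,z_*)$ consist of $\lceil12/(\alpha\theta_1)\rceil$ copies of $(X,\theta_1z)$. ∎

We fix this game once and for all. Its size is an absolute constant and $\Gamma(1)$ is a fixed rational number, so the reduction needs no rates for the limits above.

### 3.3. Turning the offset into a covariate

**Lemma 7** *Let $(X,z)$ have $T$ rounds and $|z_t|\le2$, and let $k$ be a positive integer. Let $X'$ be the design that consists of $kT$ rounds with model $\theta$, then the game $(X,\theta z)$, then $T$ copies of $(X_*,\theta z_*)$, where $\theta$ is one shared regression coefficient. Then, for an absolute constant $C_0$,*

$$
0\le V(X')-V(X,z)-T\,\Gamma(1)\le C_0\big(T/k+\ln(kT)\big).
$$

**Proof** For fixed $\theta$, let $\ell(y,\theta)$ be the least comparator loss on the rounds after the initial block. It is convex in $\theta$. For $|\theta|\le1$, the part coming from $(X,\theta z)$ has derivative at most $2\|z\|\,\|y-\theta z\|\le12T$ in absolute value. In the same way, $|\partial_\theta\ell|\le C_1T$ for an absolute constant $C_1$.

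Thus $V(X,\theta z)$ is even and $12T$-Lipschitz on $[-1,1]$. By Theorem 6,

$$
F(\theta):=\operatorname{val}(\ell(\cdot,\theta))=V(X,\theta z)+T\,\Gamma(\theta)\le F(1)\qquad\text{for }|\theta|\le1 .
$$

The adversary obtains at least $F(1)$ by playing the label $1$ throughout the initial block.

For the upper bound, let $\bar y\in[-1,1]$ be the mean label of that block. There the learner can keep its regret against the constant $\bar y$ at most $1+\ln(1+kT)$, by the bound of Gaillard et al. (2019) with $d=1$. Afterwards it plays optimally for $\ell(\cdot,\bar y)$. Its total regret is at most

$$
1+\ln(1+kT)+F(\bar y)+\max_\theta\big\{\ell(y,\bar y)-\ell(y,\theta)-kT(\theta-\bar y)^2\big\}.
$$

By convexity and the derivative bound, the last term is at most $C_1^2T/(4k)$. ∎

## 4. Hardness of the minimax regret

From now on, inputs are rational and written in binary. We use two standard facts. Both hold for formulas in which each variable occurs in at most $D$ clauses, for an absolute constant $D$.

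**(F1)** It is PSPACE-hard to distinguish stochastic formulas with $\operatorname{unsat}(\Phi)=0$ from those with $\operatorname{unsat}(\Phi)\ge1/2$.

Indeed, every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Shamir, 1992; see also Condon et al., 1997). Take the prover's bits as existential variables and the coins as random variables. Then append existential variables for the gates of a bounded fan-out circuit computing the verifier's decision, with clauses that enforce the gates and acceptance.

**(F2)** For some $\zeta_0\in(0,1]$, it is NP-hard to distinguish $\operatorname{unsat}(\Phi)=0$ from $\operatorname{unsat}(\Phi)\ge\zeta_0n$, for formulas with no random variables (Arora et al., 1998; Papadimitriou and Yannakakis, 1991).

**Theorem 8** *Let the input be a design $X$ with $T$ rows and a number $V_0$.*

*(a) For every $\epsilon\in(0,1)$, distinguishing $V(X)\ge V_0$ from $V(X)\le V_0-T^{1-\epsilon}$ is PSPACE-complete.*

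*(b) For some $c_0>0$, distinguishing $V(X)\ge V_0$ from $V(X)\le V_0-c_0T$ is NP-hard. This holds for designs with full column rank, $T=O(d)$, entries from a fixed finite set, and $O(1)$ nonzero entries per row. The reduction from (F2) has $T=O(n)$.*

**Proof** The map $S$ is $1$-Lipschitz in the maximum norm. A depth-first evaluation of the recursion in Lemma 1, rounding to $b$ binary places, therefore computes $V(X)$ to within $(T+1)2^{-b}$. It uses polynomial space and visits $O(2^T)$ nodes. This gives membership in PSPACE.

For hardness, suppose that either $\operatorname{unsat}(\Phi)=0$ or $\operatorname{unsat}(\Phi)\ge\zeta n$. Here $\zeta=1/(2n)$ for (F1) and $\zeta=\zeta_0$ for (F2). Apply Lemma 4 with $1/\lambda=\lceil4D/\zeta\rceil$, so that $D^2\lambda^2\le\zeta/2$. The value is at least $b_\Phi$ in the first case and at most $b_\Phi-\lambda^2\zeta n/2$ in the second. The gap is at least $\tau$ times the number of rounds, where $\tau$ is a small constant multiple of $\zeta^{31}$.

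Take $R$ copies of this game, with $T_1$ rounds in total, so that the gap is at least $\tau T_1$. Apply Lemma 7 with $k=\lceil4C_0/\tau\rceil$, call the resulting design $X$, and set

$$
V_0=R\,b_\Phi+T_1\Gamma(1).
$$

The error in Lemma 7 is at most $\tau T_1/4+C_0\ln(kT_1)$. This is at most $\tau T_1/2$ once $R$ exceeds a suitable constant multiple of $\tau^{-2}$. The design has $T=O(T_1/\tau)$ rows. Hence, for a constant $c'>0$,

$$
V(X)\ge V_0\ \text{ in the first case},\qquad V(X)\le V_0-c'\tau^2T\ \text{ in the second}.
$$

For (a), $1/\tau$ is polynomial in $n$. We take $R$ to be a polynomial large enough that $c'\tau^2\ge T^{-\epsilon}$.

For (b), the parameters $\lambda,\tau,k,R$ are constants. So $T=O(n)$, the entries come from a fixed finite set, and each row has $O(1)$ nonzero entries. The copies of $X_*$ give $d\ge T_1=\Omega(T)$. The design has full column rank because each component game does, and the initial block involves only $\theta$. ∎

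Since $V(X)\le T$, part (b) also makes it NP-hard to approximate $V(X)$ to within some constant factor greater than $1$.

## 5. Hardness of near-minimax prediction

A learner does not have to know the value of its game, so Theorem 8 alone does not exclude efficient play. We now show that a good learner reveals the value. Its predictions must be close to the conditional means of the maximin distribution, so they can be used to imitate the adversary. We assume throughout that predictions lie in $[-1,1]$, since clipping never increases the loss.

**Lemma 9** *Let $\alpha\in(0,1)$, and suppose that a deterministic learner has regret at most $V(X)+\alpha^2T$ on every sequence in $\{\pm1\}^T$. Draw each $y_t\in\{\pm1\}$ with conditional mean $(1-\alpha)\hat y_t$. Then*

$$
\Pr\big(\mathcal R_T\ge V(X)-\alpha^2T\big)\ge\tfrac14e^{-8\alpha T}.
$$

**Proof** Let $q$ be this distribution of labels, let $E$ be the event in the statement, and let $p$ attain the maximum in (3). Then

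$$
\mathbb E_p\mathcal R_T=V(X)+\sum_t\mathbb E_p(\hat y_t-\mu_t)^2 ,
$$

so the sum is at most $\alpha^2T$. The nonnegative variable $V(X)+\alpha^2T-\mathcal R_T$ has mean at most $\alpha^2T$ under $p$. By Markov's inequality, $p(E)\ge1/2$.

The relative entropy between signs with means $\mu$ and $\mu'$ is at most their $\chi^2$-divergence, $(\mu-\mu')^2/(1-\mu'^2)$. For $\mu'=(1-\alpha)\hat y_t$, the denominator is at least $\alpha$. The chain rule gives

$$
\mathrm{KL}(p\|q)\le\sum_t\frac{2\,\mathbb E_p(\hat y_t-\mu_t)^2+2\alpha^2}\alpha\le4\alpha T .
$$

By data processing, $\mathrm{KL}(p\|q)\ge p(E)\ln(1/q(E))-\ln2$. Rearranging proves the lemma. ∎

The *Gap Exponential Time Hypothesis* (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017), in its randomized bounded-occurrence form, is the following statement. For some constants $D,\zeta_0,c_1>0$, no bounded-error algorithm solves the problem in (F2) in time $O(2^{c_1n})$. The reduction in Theorem 8(b) works for any fixed $D$ and $\zeta_0$.

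**Theorem 10** *There is a constant $c>0$ such that the following hold for every $\epsilon\in(0,1)$.*

*(a) Given a design and a history of sign labels, computing the minimax prediction to within $T^{-\epsilon}$ is PSPACE-hard, and computing it to within $c$ is NP-hard, under polynomial-time Turing reductions.*

*(b) If a deterministic polynomial-time learner guarantees regret at most $V(X)+T^{1-\epsilon}$ on every design, then $\mathrm{NP}=\mathrm{PSPACE}$.*

*(c) Under Gap-ETH, no learner with total running time $O(2^{cT})$, deterministic or randomized, guarantees expected regret at most $V(X)+cT$ on every design and every fixed label sequence. This remains true for designs of the form in Theorem 8(b).*

**Proof** (a) Suppose that we can compute $\hat y_t$ within $\xi<1$ of the minimax prediction $\mu_t$. Generate labels by taking $y_t=1$ if $\hat y_t\ge0$ and $y_t=-1$ otherwise. Then either $|\mu_t|<1$ or $\mu_t=y_t$. In both cases, (4) shows that $y_t$ is a best response to $\mu_t$.

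The regret of the predictions $\mu_t$ on this sequence is therefore exactly $V(X)$. The regret of the predictions $\hat y_t$, which we can compute, differs from it by at most $4\xi T$. Now apply Theorem 8(a) with $\epsilon/2$, or Theorem 8(b) with $c<c_0/8$.

(b) Consider an instance of Theorem 8(a) with $\epsilon/2$ in place of $\epsilon$. If $V(X)\ge V_0$, then by (3) some sign sequence gives the learner regret at least $V_0$. In the other case, every sequence gives regret at most $V_0-T^{1-\epsilon/2}+T^{1-\epsilon}<V_0$. A sign sequence is thus an NP certificate, checked by running the learner and solving one least squares problem.

(c) First we remove the learner's randomness. Average the predictions of $O(T^3)$ copies with independently drawn seeds, and keep the seeds fixed. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the average is within $1/(4T)$ of the expected prediction at every sign history. By convexity of the loss, the averaged learner then has regret at most $V(X)+cT+1$ on every sign sequence.

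Given a formula, construct $(X,V_0)$ as in Theorem 8(b), with $T\le C_2n$ and gap $c_0T$. Choose a rational $\alpha>0$ with $\alpha^2<c_0/2$, and take $c<\alpha^2$. For large $T$, Lemma 9 applies. Repeat its experiment $O(e^{8\alpha T})$ times, and accept if any run has regret greater than $V_0-c_0T/2$.

If $V(X)\ge V_0$, we accept with probability at least $0.9$. If $V(X)\le V_0-c_0T$, no run accepts unless the seeds were bad. The running time is $e^{8\alpha T}2^{cT}\operatorname{poly}(T)$. For sufficiently small $\alpha$ and $c$ this is $O(2^{c_1n})$, contradicting Gap-ETH. ∎

Since $V(X)\le T$, part (c) excludes regret $(1+c)V(X)$. On the hard designs, $d\le V(X)\le T=O(d)$. A constant multiple of the minimax regret is therefore easy to achieve on them, while a multiple sufficiently close to $1$ takes time $2^{\Theta(d)}$.

## 6. Conclusion and open problems

The fixed-design regression game has a closed-form solution under condition (1), and it is PSPACE-complete without it. Under Gap-ETH, efficient learners lose a constant factor in regret on some designs, although the loss is quadratic and the offline problem is a linear system. Some restriction on the covariates, or a change in the label constraint, is thus necessary for an efficient exact solution, unless $\mathrm P=\mathrm{PSPACE}$.

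Our constant $c$ is small, and we have not computed it, because Theorem 6 is proved by a limiting argument. A small explicit game with $V(X,z)>V(X,0)$ would be a first step toward the best ratio that efficient learners can achieve.

We have shown PSPACE-hardness at additive error $T^{1-\epsilon}$, but only NP-hardness at error $cT$. What is the exact complexity at the latter accuracy? Finally, the proof uses the fact that the labels lie in an interval. Does the hardness persist for labels in a Euclidean ball of each fixed dimension?
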